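# Sharp Smoothness Conditions and Error Exponents for Hybrid Simulated Annealing Without a Lower Bound on the Step

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hybrid simulated annealing (HSA) combines Cauchy steps, the cooling schedule $T_0/t$, and a local optimizer. Lee and Park proved its convergence in probability under a condition on level sets and a lower bound on every step. We strengthen their theorem on bounded domains. With their lower bound, convergence is almost sure and the level-set condition is unnecessary. With no lower bound, convergence in probability holds when the objective has a uniformly continuous gradient around a near-optimal sublevel set lying away from the boundary. It is almost sure if the modulus of that gradient is $o(1/(\log\log(1/r)\log\log\log(1/r)))$. For regular moduli and arbitrary local optimizers, this condition is also necessary in dimension at least four. For Lipschitz objectives, even convergence in probability can fail in dimension at least two. However, almost sure convergence holds for every Lipschitz objective on a convex body whose critical values are nowhere dense. For these objectives and a fixed optimizer we bound the error probability with an explicit exponent, which is exact when the point of slowest escape is a stable local minimizer.

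**Index Terms**—Almost sure convergence, error exponent, global optimization, hidden Markov model (HMM), hybrid simulated annealing (HSA).

## I. INTRODUCTION

Maximum-likelihood training of a hidden Markov model (HMM) is a nonconvex problem, and the expectation–maximization (EM) algorithm may stop far from its solution. Lee and Park [1] (see also [2]) therefore inserted a local optimizer into the fast simulated annealing of Szu and Hartley [3]. In the resulting hybrid simulated annealing (HSA), the temperature $T_t=T_0/t$ controls both the size of a Cauchy step and the acceptance of worse solutions. Their main theorem states that the objective value converges in probability to the global minimum.

Several convergence results for annealing on continuous domains are related to this theorem. Bélisle [4] treated fixed generating distributions, and Yang [5] proved convergence in probability for distributions that shrink with time. Gerber and Bornn [6] obtained almost sure convergence for shrinking distributions when the infima of the generating densities have a divergent sum and $\sum_tT_t\log t<\infty$. Rubenthaler, Rydén, and Wiktorsson [7] accelerated convergence by changing the acceptance function. Pavlyukevich [8] studied cooled Lévy flights without an acceptance step, whose transitions between wells are governed by integrals of the jump measure.

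These results leave three questions about HSA open. First, the theorem of [1] requires each coordinate of a step to exceed a bound $\sigma_t$. Its proof uses $\sigma_t=\sigma_0t^{-\beta}$ with $\beta<1$, so that eventually almost all Cauchy draws are discarded. It also restricts the measure of thin level bands. Second, the almost sure result of [6] excludes the schedule $T_0/t$. In fact, its two series conditions are incompatible whenever the Cauchy scale equals the temperature. Third, [1] leaves the finite-time behavior of HSA as a problem.

The difficulty is that HSA without the lower bound is critical. One iteration can raise the expected objective by an amount of order $T_t$, and the probability of a long jump to a better region is also of order $T_t$.

In this paper, we compare these two effects through one integral involving the smoothness of the objective and the lower bound, which may be zero. This gives convergence criteria and a finite-time bound (Theorem 1). We show that the criteria are necessary for regular parameters, in dimensions $n\ge2$ for convergence in probability and $n\ge4$ for almost sure convergence (Theorem 2). For Lipschitz objectives on convex bodies with nowhere dense critical values, we prove almost sure convergence and, under a stability condition, identify the error exponent (Theorem 3). We use exponential drift estimates in the manner of Hajek [9] and the perturbation argument of Ekeland [10]. Our counterexample builds on functions with an interval of critical values, discovered by Whitney [11], in the additive Cantor-set form due to Grinberg [12].

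Section II describes the algorithm and states the theorems. Section III applies them to HMMs, Section IV computes an example, and Section V concludes. The theorems are proved in the appendices.

## II. HYBRID SA

### A. Algorithm

Let $\Psi\subset\mathbb R^n$ be a bounded Borel set and $C:\Psi\to\mathbb R$ a Borel function with finite infimum $C^*$. Put $C=+\infty$ outside $\Psi$, and write $\zeta$ for Lebesgue measure. As in [1], we assume throughout that

$$\Psi_\epsilon=\{x\in\Psi: C(x)<C^*+\epsilon\}$$

has positive measure for every $\epsilon>0$. Fix $T_0>0$ and numbers $\sigma_t\ge0$ with $\sigma_t\to0$. For $t\ge1$, set

$$T_t=T_0/t,\qquad s_t=\max\{\sigma_t,T_t\},\qquad D_t=\{h\in\mathbb R^n:\min_i|h^i|\ge\sigma_t\}.$$

The choice $\sigma_t\equiv0$ means that there is no lower bound.

*Step 1: Initialization.* Choose any $x_1\in\Psi$.

*Step 2: Generation.* Set $y_t=x_t+\Delta_t$, where $\Delta_t$ is an independent Cauchy vector of scale $T_t$ conditioned to lie in $D_t$. Its density is

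$$q_t(h)=\frac{a_n\tau_t\,\mathbf 1_{D_t}(h)}{(|h|^2+T_t^2)^{(n+1)/2}},\qquad a_n=\frac{\Gamma((n+1)/2)}{\pi^{(n+1)/2}}.\tag{1}$$

Here $\tau_t\ge T_t$ normalizes the density, and $\tau_t=T_t$ if $\sigma_t=0$.

*Step 3: Local optimization.* Produce $z_t\in\Psi$ with

$$C(z_t)\le C(y_t).\tag{2}$$

*Step 4: Selection.* Set $x_{t+1}=z_t$ with probability $\min\{1,e^{(C(x_t)-C(z_t))/T_t}\}$, and $x_{t+1}=x_t$ otherwise. Increase $t$ and return to Step 2.

The optimizer in Step 3 may be randomized, may depend on the past, and may repair an infeasible $y_t$ in any way. We call it *fixed* if, for a Borel map $\phi:\Psi\to\Psi$, we have $z_t=\phi(y_t)$ when $y_t\in\Psi$ and $z_t=x_t$ otherwise.

We write $P_t,E_t$ for conditioning on the history before $\Delta_t$ is drawn. The letters $c,K$ denote positive constants, independent of $t$ and of the current solution, whose values may change.

On $D_t$ we have $|h|^2+T_t^2\asymp(|h|+s_t)^2$. Since $D_t\supset\{\min_i|h^i|\ge s_t\}$, scaling gives $\int_{D_t}(|h|+s_t)^{-n-1}dh\asymp1/s_t$. Hence

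$$\tau_t\asymp s_t,\qquad q_t(h)\asymp\frac{s_t\mathbf 1_{D_t}(h)}{(|h|+s_t)^{n+1}},\qquad P(|\Delta_t|>r)\le\frac{Ks_t}{r}.\tag{3}$$

The set of $y\in\Psi$ with $y-x_t\notin D_t$ has measure at most $K\sigma_t$. Thus each $E\subset\Psi$ of positive measure satisfies

$$P_t(y_t\in E)\ge c_Es_t\quad\text{for all large }t,\tag{4}$$

with $c_E>0$, uniformly in $x_t$.

### B. Convergence Proof

Let $\rho:(0,\infty)\to[0,\infty]$ be nondecreasing. Our smoothness condition is that, for some $\epsilon_0,r_0,L>0$,

$$C(x+h)+C(x-h)-2C(x)\le L\rho(|h|)\qquad(x\in\Psi_{\epsilon_0},\ 0<|h|\le r_0).\tag{5}$$

Every objective satisfies (5) with $\rho\equiv\infty$. Define

$$v_t=\int_{s_t}^\infty\frac{\min\{T_t,\rho(r)\}}{r^2}\,dr,\qquad w_t=\max\Big\{t^{-1/2},\sup_{j\ge t}v_j\Big\}.\tag{6}$$

Up to constants and a negligible term, $v_t$ bounds the ratio of the upward drift to the probability of a long jump.

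**Theorem 1:** Assume (5). For each $\epsilon>0$ there are $c,K,t_0$ such that, for every initial solution and every local optimizer,

$$P\big(C(x_t)\ge C^*+\epsilon\big)\le\exp\Big(-c\sum_{j=m}^{t-1}s_j\Big)+Ke^{-c/w_m}\qquad(t\ge m\ge t_0).\tag{7}$$

If $v_t\to0$, then $C(x_t)\to C^*$ in probability. If $v_t\log\log t\to0$, then $C(x_t)\to C^*$ almost surely.

*Proof:* See Appendix I. ∎

**Corollary 1:** The following hold for every initial solution and every local optimizer.

(a) If $t\sigma_t/\log\log t\to\infty$, then $C(x_t)\to C^*$ almost surely, with no further assumption on $C$.

(b) Suppose that, for some $\epsilon_0,r_0>0$, the $2r_0$-neighborhood of $\Psi_{\epsilon_0}$ lies in $\Psi$. Suppose that $C$ is differentiable there with $|\nabla C(x)-\nabla C(x')|\le K\omega(|x-x'|)$, where $\omega$ is nondecreasing and $\omega(0+)=0$. Then $C(x_t)\to C^*$ in probability for every choice of $\sigma_t$, including $\sigma_t\equiv0$. The convergence is almost sure if

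$$\omega(r)\,\log\log(1/r)\,\log\log\log(1/r)\to0\qquad(r\to0).\tag{8}$$

*Proof:* For (a), take $\rho\equiv\infty$, so that $v_t=T_t/s_t$. In (b), condition (5) holds with $\rho(r)=r\omega(r)$, and

$$v_t=\int_1^\infty\min\{T_t/s_t,\,u\omega(s_tu)\}\,u^{-2}du.\tag{9}$$

Put $\chi(w)=\int_1^\infty\min\{1,uw\}u^{-2}du$, which equals $w(1+\log(1/w))$ for $0<w\le1$. If $s_t\ge t^{-1/2}$, then $v_t\le T_0t^{-1/2}$. Otherwise, split (9) at $u=t^{1/4}$. In both cases,

$$v_t\le\chi(\omega(t^{-1/4}))+Kt^{-1/4}\to0.$$

The function $\chi$ is nondecreasing, and $u\chi(\delta/(u\log u))\to\delta$ as $u\to\infty$ for each $\delta>0$. Hence (8) is equivalent to $\chi(\omega(r))\log\log(1/r)\to0$, which gives $v_t\log\log t\to0$. ∎

Part (a) covers the lower bound used in [1]. It removes the level-set condition and strengthens the mode of convergence. Part (b) applies to the algorithm with no lower bound at all. In particular, it gives convergence in probability for any continuous objective on a compact set whose global minimizers are interior and near which it is continuously differentiable.

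Next, we show that both thresholds in Theorem 1 are sharp. Call $\omega:(0,\infty)\to(0,\infty)$ *regular* if $\omega(r)$ is nondecreasing and $\omega(r)r^{-1/5}$ is nonincreasing.

**Theorem 2:** Let $n\ge2$, $\Psi=[-2,2]^n$, and $\rho(r)=r\omega(r)$ with $\omega$ regular. There are a Lipschitz objective $C$ satisfying (5), with unique global minimizer $0$, and a fixed optimizer with the following property. Suppose that $\sigma_t$ is nonincreasing and $t\sigma_t$ is nondecreasing for large $t$, and that $\rho(s_t)=O(T_t)$. Then, for HSA started at $x_1=0$:

(a) $C(x_t)\to C^*$ in probability if and only if $v_t\to0$.

(b) If $n\ge4$, then $C(x_t)\to C^*$ almost surely if and only if $v_t\log\log t\to0$. When this condition fails, $\limsup_tC(x_t)>C^*$ almost surely.

If $\omega(0+)=0$, then $C$ is continuously differentiable and its gradient has modulus $O(\omega)$.

*Proof:* See Appendix II. ∎

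The conditions on $\sigma_t$ hold for $\sigma_t\equiv0$, and then (9) gives $v_t\ge\chi(\omega(T_t))$. Thus, for $n\ge4$ and regular $\omega$, condition (8) is necessary and sufficient for almost sure convergence throughout the class in Corollary 1(b).

Taking $\omega\equiv1$ and $\sigma_t=\sigma_0/t$, with any $\sigma_0\ge0$, makes $v_t$ a positive constant, so convergence in probability fails. For $n=3$ and $n\ge5$, this example satisfies the measure assumptions of [1, Theorem 1], as checked in Appendix II. The lower bound in that theorem therefore cannot be deleted, or allowed to decay arbitrarily fast, without a new hypothesis.

### C. Convergence Rate

The obstruction in Theorem 2 involves an entire interval of critical values. When such intervals are absent, we need neither differentiability nor interior minimizers.

Let $\Psi$ be a convex body, that is, a compact convex set with nonempty interior, and let $C$ be Lipschitz on $\Psi$. Its descending slope is

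$$|\partial C|(x)=\limsup_{y\to x,\ y\in\Psi}\frac{(C(x)-C(y))_+}{|x-y|}.$$

Call $\ell$ a *critical value* if $C(\xi_k)\to\ell$ and $|\partial C|(\xi_k)\to0$ for some sequence $\xi_k\in\Psi$. The set $Z$ of critical values is closed.

For a fixed optimizer $\phi$ and $C^*<\ell\le\max C$, define $G=C\circ\phi$ and

$$N(x)=a_n\int_{\{y\in\Psi:\,G(y)<C(x)\}}\frac{dy}{|y-x|^{n+1}},\qquad\lambda(\ell)=\min_{x\in\Psi:\,C(x)\ge\ell}N(x),\qquad S_t=\sum_{j<t}\tau_j.\tag{10}$$

By Fatou's lemma, $N$ is lower semicontinuous, so the minimum is attained. It may be infinite, and

$$\lambda(\ell)\ge a_n\zeta(\{G<\ell\})/(\operatorname{diam}\Psi)^{n+1}>0.$$

Call a strict local minimizer $x^\circ$ *stable* if $\phi$ is continuous at $x^\circ$, $\phi(x^\circ)=x^\circ$, and $\phi(y)=x^\circ$ for almost every $y$ with $G(y)=C(x^\circ)$.

**Theorem 3:** Let $C$ be Lipschitz on a convex body $\Psi$. The following hold for every initial solution and every sequence $\sigma_t\to0$.

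(a) If $Z$ contains no interval $[C^*,C^*+\epsilon]$ with $\epsilon>0$, then $C(x_t)\to C^*$ almost surely for every local optimizer.

(b) If $Z$ is nowhere dense, the optimizer is fixed, and $C^*<\ell\le\max C$, then

$$\limsup_{t\to\infty}\frac1{S_t}\log P\big(C(x_j)\ge\ell\text{ for some }j\ge t\big)\le-\lambda(\ell).$$

(c) If, in addition, the minimum in (10) is attained at a stable local minimizer, then $\lambda(\ell)<\infty$ and

$$\lim_{t\to\infty}\frac1{S_t}\log P\big(C(x_t)\ge\ell\big)=-\lambda(\ell).\tag{11}$$

When $C(x_1)\ge\ell$, the same limit holds for the best value $\min_{j\le t}C(x_j)$.

*Proof:* See Appendix III. ∎

Without a lower bound, $S_t\sim T_0\log t$, and (11) becomes

$$P\big(C(x_t)\ge\ell\big)=t^{-T_0\lambda(\ell)+o(1)}.\tag{12}$$

With $\sigma_t=\sigma_0t^{-\beta}$, where $\sigma_0>0$ and $0<\beta<1$, we have $S_t\asymp t^{1-\beta}$ instead. Thus, the lower bound changes even the type of decay.

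## III. APPLICATION TO HMMS

Consider a continuous HMM with Gaussian mixture outputs and diagonal covariances, as in [1]. Represent each probability vector by all but one of its unprescribed entries. Restrict the means to nondegenerate compact intervals and the variances to nondegenerate compact subintervals of $(0,\infty)$. The parameter set $\Psi$ is then a polytope with nonempty interior. The likelihood of any finite training set is positive and infinitely differentiable near $\Psi$, so the negative log-likelihood $C$ is infinitely differentiable there too. A fixed number of EM iterations defines a fixed optimizer, provided that we retain $y_t$ whenever the result is undefined or leaves $\Psi$.

**Corollary 2:** Let $\Psi\subset\mathbb R^n$ be a polytope with nonempty interior, and let $C$ be the restriction of an $n$ times continuously differentiable function defined near $\Psi$. This includes the HMM problem above for every training set. With $\sigma_t\equiv0$ and any $T_0>0$, we have $C(x_t)\to C^*$ almost surely. For a fixed optimizer, $C^*<\ell\le\max C$, and every $\lambda'<\lambda(\ell)$,

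$$P\big(C(x_j)\ge\ell\text{ for some }j\ge t\big)=O(t^{-T_0\lambda'}).$$

*Proof:* Let $u\in Z$. By compactness, there are $\xi_k\to x$ with $C(x)=u$ and $|\partial C|(\xi_k)\to0$. Convexity of $\Psi$ gives

$$-\nabla C(\xi_k)\cdot(y-\xi_k)\le|\partial C|(\xi_k)\,|y-\xi_k|\qquad(y\in\Psi).$$

Hence $\nabla C(x)\cdot(y-x)\ge0$ for all $y\in\Psi$. So $x$ is either a vertex or a critical point of the restriction of $C$ to the relative interior of a face.

The Morse–Sard theorem [13] states that the critical values of a $k$ times continuously differentiable real function on an open subset of $\mathbb R^k$ have measure zero. There are finitely many faces, so the closed set $Z$ is null and therefore nowhere dense. Now apply Theorem 3. ∎

## IV. AN EXAMPLE

Formula (12) measures the benefit of local optimization. Let $\Psi=[-2,2]$, $\sigma_t\equiv0$, and

$$C(x)=\min\{|x+1|+\delta,\ |x-1|\},\qquad0<\ell\le\delta<1.$$

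Here $Z=\{0,\delta\}$ and $N(x)=\infty$ for $x\ne\pm1$, so $\lambda(\ell)=N(-1)$.

For plain fast annealing, $\phi$ is the identity and $\{G<\delta\}=(1-\delta,1+\delta)$. For exact local descent, $\phi=-1$ on $[-2,-\delta/2]$ and $\phi=1$ on $(-\delta/2,2]$. In both cases $-1$ is stable, and (12) holds with

$$\lambda_{\rm plain}=\frac{2\delta}{\pi(4-\delta^2)},\qquad\lambda_{\rm hybrid}=\frac1\pi\Big(\frac2{2-\delta}-\frac13\Big).$$

As the depths of the two wells approach each other, the first exponent tends to zero, whereas the second tends to $2/(3\pi)$.

## V. CONCLUSION

We have given convergence conditions for HSA that allow the lower bound on the step to be removed, together with a finite-time bound and, under a stability condition, an exact error exponent. The necessity results concern the full class of optimizers satisfying (2), and they do not show that EM or plain fast annealing can fail. We have not determined the sharp almost sure threshold in dimensions below four. Also, $\lambda(\ell)$ may be very small in high dimensions, so the results do not promise short training times.

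## APPENDIX I: PROOF OF THEOREM 1

We may assume $\epsilon\le\epsilon_0$. Put $d=\epsilon/2$, $a=C^*+d$, $b=a+d$, and $R=\Psi_d$. By (4), there is $\mu>0$ with $P_t(y_t\in R)\ge4\mu s_t$ for large $t$. Define

$$F_\theta(u)=\frac{\exp(\theta\min\{(u-a)_+,d\})-1}{e^{\theta d}-1}.$$

This function is zero below $a$ and one above $b$. It is nonincreasing in $\theta$, because $\xi\mapsto(1+\xi)^{\theta'/\theta}-1$ is convex and vanishes at zero when $\theta'>\theta$.

Let $\theta_t=\kappa/w_t$, with $\kappa>0$ chosen below. This sequence is nondecreasing, and $\theta_tT_t\le\kappa T_0t^{-1/2}\le1/2$ for large $t$. Put $V_t=F_{\theta_t}(C(x_t))$.

Fix a large $t$ and drop the subscript. Write

$$u=C(x),\qquad D=C(y)-u,\qquad D'=C(z)-u\le D,\qquad\eta=(e^{\theta d}-1)^{-1}.$$

Let $H$ be the expected change of $F_\theta(C)$ in Step 4, given the past, $y$, and $z$. For $D'>0$ and $\theta T\le1/2$,

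$$(e^{\theta D'}-1)e^{-D'/T}\le\theta D'e^{-D'/(2T)}\le\theta\min\{D',T\}.\tag{13}$$

Moves with $D'\le0$ cannot increase $F_\theta(C)$. Therefore

$$H\le(V+\eta)\,\theta\min\{D_+,T\}.\tag{14}$$

We will show that

$$E_tH\le-\mu sV+4\eta\theta T.\tag{15}$$

First, let $u\ge b$. Then $H\le0$ always, and $H=-V$ if $y\in R$. This proves (15).

Next, let $u<a+T$. Then $V\le\eta(e^{\theta T}-1)\le2\eta\theta T$, and (14) gives $H\le2\eta\theta T$. Since $\mu s\le1$, (15) follows.

Finally, let $a+T\le u<b$, and put $[D]=\max\{-T,\min\{D,T\}\}$. If $D<0$, the move is accepted and $H\le(V+\eta)(e^{\theta[D]}-1)$. Together with (14), this gives $H\le(V+\eta)(\theta[D]+\theta^2T^2)$ for all $D$. On $\{y\in R\}$ we have $H=-V$. Since $[D]\ge-T$, these facts combine to give

$$H\le(V+\eta)(\theta[D]+\theta^2T^2)+\mathbf 1_{\{y\in R\}}\big((V+\eta)\theta T-V\big).\tag{16}$$

Consider the opposite steps $h$ and $-h$, with $0<|h|\le r_0$. If either gives $D\le-T$, the two values of $[D]$ have a nonpositive sum. Otherwise $[D]\le D$ for both, and (5) applies. In either case their sum is at most $\min\{2T,L\rho(|h|)\}$. As $q_t$ is symmetric,

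$$E_t[D]\le K\,E\min\{T,\rho(|\Delta|)\}+T\,P(|\Delta|>r_0).$$

In the expectation on the right, the part $|\Delta|>s$ contributes at most $Ksv$ by (3). The remaining part contributes at most $\min\{T,\rho(s)\}\le sv$. Hence $E_t[D]\le Ks(v+T)\le K_1sw$, with $K_1$ independent of $\kappa$.

Also $\theta^2T^2\le\kappa^2T_0s$. Choose $\kappa$ so that $K_1\kappa+\kappa^2T_0\le\mu$. The first term of (16) then has expectation at most $\mu sV+2\eta\theta T$, where we use $[D]\le T$ in the part multiplied by $\eta$. The second has expectation at most $-2\mu sV+\eta\theta T$. This completes the proof of (15).

Now $e^{\theta d}-1\ge\theta d\,e^{\theta d/2}$ and $F_{\theta_{t+1}}\le F_{\theta_t}$. Thus, for $t\ge t_0$,

$$E_tV_{t+1}\le(1-\mu s_t)V_t+e_t,\qquad e_t=\frac4dT_te^{-\theta_td/2}.\tag{17}$$

For $j\ge m$ we have $e_j\le(4/d)s_je^{-\theta_md/2}$. Iterating (17) gives

$$EV_t\le\prod_{j=m}^{t-1}(1-\mu s_j)+\frac4{\mu d}e^{-\theta_md/2}.$$

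Since $P(C(x_t)\ge b)\le EV_t$, this proves (7). If $v_t\to0$, let $t\to\infty$ and then $m\to\infty$. As $\sum s_t=\infty$, we obtain $EV_t\to0$, and hence convergence in probability.

If $v_t\log\log t\to0$, then $w_t\log\log t\to0$, so $e_t=O(1/(t\log^2t))$. By (17), $V_t+\sum_{j\ge t}e_j$ is a nonnegative supermartingale for $t\ge t_0$. Therefore $V_t$ converges almost surely, and its limit is zero because $EV_t\to0$. In particular, $C(x_t)<C^*+\epsilon$ eventually. Letting $\epsilon\to0$ along a sequence finishes the proof. ∎

## APPENDIX II: PROOF OF THEOREM 2

### A. Construction

Regularity implies that $\omega$ is continuous and subadditive and that $\omega(ur)\le u\omega(r)$ for $u\ge1$. It also gives $\rho(r)\ge cr^{6/5}$ on bounded intervals. We set $\rho(0)=0$.

Let $A$ be the middle-thirds Cantor set. Put $m=2$ if $n\le3$ and $m=4$ otherwise, and let $\alpha=m\log2/\log3$. Then $\alpha>6/5$, and $5\alpha/6>2$ when $m=4$. Define

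$$f(u)=c_0\int_0^u\operatorname{dist}(\xi,A)^{\alpha-1}\mathbf 1_{[0,1]}(\xi)\,d\xi,$$

with $c_0$ chosen so that $f(1)=1/(2^m-1)$. By self-similarity, $f(u/3)=2^{-m}f(u)$ and $f((2+u)/3)=2^{-m}(1+f(u))$ for $u\in[0,1]$. Hence

$$f\Big(\sum_{k\ge1}2e_k3^{-k}\Big)=\sum_{k\ge1}e_k2^{-mk}\qquad(e_k\in\{0,1\}).$$

Put $W(x)=\sum_{i=1}^m2^{i-1}f(x^i)$ and $X=A^m\times\{0\}^{n-m}$. Then $W(X)=[0,1]$. Indeed, splitting each base-$2^m$ digit into its $m$ binary digits gives a Borel map $\psi:[0,1]\to X$ with $W(\psi(u))=u$. The definition of $f$ also gives

$$|W(x+h)-W(x)|\le K|h|^\alpha\qquad(x\in X).\tag{18}$$

Let $p(r)=\int_0^r\omega$, so that $\rho/2\le p\le\rho$. Define $g(u)=(u-u_1)(u_2-u)/(u_2-u_1)$ on each bounded gap $(u_1,u_2)$ of $A$, and $g(u)=\operatorname{dist}(u,A)$ elsewhere. The function $B=p\circ g$ is locally Lipschitz, and $B(u)\asymp\rho(\operatorname{dist}(u,A))$.

Off the null set $A$, we have $B'=\omega(g)g'$ with $|g'|\le1$. For distinct $u,u'$ in the same gap of length $l$,

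$$|B'(u)-B'(u')|\le\omega(|u-u'|)+2\omega(l)|u-u'|/l\le3\omega(|u-u'|).$$

In an unbounded gap the second term is absent. For points in different gaps, each derivative is at most $\omega(|u-u'|)$ in absolute value, so the final bound holds again. Integration gives

$$B(u+h)+B(u-h)-2B(u)\le6\rho(|h|).$$

If $\omega(0+)=0$, then $B'$ extends continuously with the same modulus, so $B$ is continuously differentiable. The same argument applies to $p(|u|)$. Finally, $f'$ is Hölder continuous with exponent $\min\{1,\alpha-1\}>1/5$, and so has modulus $O(\omega)$.

Define on $\Psi$

$$C(x)=W(x)+\sum_{i\le m}B(x^i)+\sum_{i>m}p(|x^i|),\qquad
\phi(y)=\begin{cases}\psi(C(y)),&C(y)\le1,\\ y,&C(y)>1.\end{cases}$$

The objective is nonnegative and vanishes only at the origin. By the preceding estimates, it satisfies (5) and has the stated smoothness. Since $C=W$ on $X$, we have $C\circ\phi=C$, so (2) holds. Starting at the origin, the chain remains in $X\cup\{C>1\}$.

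If $\omega\equiv1$ and $n>m$, the term $|x^n|$ and Fubini's theorem give $\zeta\{u\le C<u+\delta\}\le K\delta$ for all $u$ and $\delta>0$. Together with $C\circ\phi=C$, this verifies the measure assumptions of [1, Theorem 1].

Sufficiency in (a) and (b) follows from Theorem 1. We now prove necessity. Both $s_t$ and $T_t/s_t$ are eventually nonincreasing, so $v_t$ is eventually nonincreasing by (9).

### B. Upward Moves

Fix $0<\ell\le1/4$ and put $U_t=\min\{C(x_t),2\ell\}$. We claim that, for $t\ge t_0(\ell)$,

$$E_t(U_{t+1}-U_t)_+\ge c_1s_tv_t\,\mathbf 1_{\{U_t\le\ell\}},\tag{19}$$

where $c_1$ does not depend on $\ell$.

Suppose that $U_t\le\ell$, so $x=x_t\in X$. Put $R_t=\max\{3s_t,\rho^{-1}(T_t)\}$. Then $R_t\to0$ and $T_t\le\rho(R_t)\le KT_t$. For each $r=3^{-k}$ in $[s_t,R_t]$, let

$$H_r=\{h\in[r,2r]^n:\operatorname{dist}(x^1+h^1,A)\ge r/27\}.$$

An interval of length $r$ contains a triadic interval of length $r/3$, whose open middle third misses $A$. Taking the middle third once more shows that $\zeta(H_r)\ge r^n/27$. The sets $H_r$ are disjoint and contained in $D_t$, and (3) gives $P(\Delta_t\in H_r)\ge cs_t/r$.

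By (18) and $r^\alpha=o(\rho(r))$, for large $t$ and $h\in H_r$,

$$c\rho(r)\le C(x+h)-C(x)\le K\rho(r)\le K'T_t\le\ell.$$

Such a move is accepted with probability at least $e^{-K'}$. The left side of (19) is therefore at least $cs_t\sum_r\omega(r)$. On the other hand, $T_t/R_t\le\omega(R_t)$, and every point of $[s_t,R_t]$ is within a factor of three of one of the chosen radii. Hence

$$v_t\le\int_{s_t}^{R_t}\frac{\omega(u)}u\,du+\frac{T_t}{R_t}\le K\sum_r\omega(r).$$

This proves (19).

### C. Necessity in (a)

Take $\ell=1/4$. If $x_t\in X$, then $C\ge W$ and (18) show that $(U_t-U_{t+1})_+\le\min\{U_t,K|\Delta_t|^\alpha\}$. Integrating with (3) gives

$$E_t(U_t-U_{t+1})_+\le Ks_tU_t^{1-1/\alpha}.\tag{20}$$

If $C(x_t)>1$, a decrease of $U_t$ requires $C(y_t)<1/2$. As $C$ is Lipschitz, this requires $|\Delta_t|\ge c$, which has probability at most $Ks_t$. So (20) holds in this case too.

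Suppose that $v_t\not\to0$, so that eventually $v_t\ge c$. If $C(x_t)\to0$ in probability, then (19) and (20) give $E(U_{t+1}-U_t)\ge cs_t$ for all large $t$. This is impossible, because $U_t$ is bounded and $\sum s_t=\infty$.

### D. Necessity in (b)

Here $m=4$. First, we show that

$$P_t(U_{t+1}<U_t)\le K_2s_t,\tag{21}$$

with $K_2$ independent of $\ell$. The case $C(x_t)>1$ is handled as above.

Let $x=x_t\in X$ and $3^{-k-1}<|h|\le3^{-k}$, with $k\ge0$. If $C(x+h)<C(x)$, then (18) gives $B(x^i+h^i)\le K3^{-k\alpha}$ for $i\le4$. Since $5\alpha/6>2$, it follows that

$$\operatorname{dist}(x^i+h^i,A)\le K9^{-k}\qquad(i\le4).$$

The part of $A$ within $2\cdot3^{-k}$ of $x^i$ is covered by $O(2^k)$ intervals of length $9^{-k}$. Each of these four coordinates of $h$ is therefore confined to a set of measure at most $K(2/9)^k$. By (3), such steps have probability at most

$$Ks_t\,3^{k(n+1)}(2/9)^{4k}3^{-k(n-4)}=Ks_t(16/27)^k.$$

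Summing over $k$ and adding $P(|\Delta_t|>1)$ proves (21).

Now suppose that $v_t\log\log t\ge c_2>0$ for infinitely many $t$. Fix $\ell\le\min\{1/4,\,c_1c_2/(32K_2)\}$. For such a large $t$, put $v=c_2/\log\log t$. Then $v_j\ge v$ for $\sqrt t\le j\le t$, and the sum of $s_j$ over this range is at least $(T_0/3)\log t$. The range therefore contains at least $c\log t/\log\log t$ disjoint blocks $I$ of consecutive iterations with

$$\frac{4\ell}{c_1v}\le\sum_{j\in I}s_j\le\frac{8\ell}{c_1v}.$$

Fix a block and its starting state. Let $Q$ be the law of the chain obtained by conditioning each one-step transition on $U_{j+1}\ge U_j$. Under $Q$, the sequence $U_j$ is nondecreasing and (19) remains valid. Writing $U_{\rm end}$ for its value after the block, we get

$$2\ell\ge c_1v\sum_{j\in I}s_j\,Q(U_j\le\ell)\ge4\ell\,Q(U_{\rm end}\le\ell).$$

So $Q(U_{\rm end}>\ell)\ge1/2$. By (21), the same event has probability at least

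$$\frac12\prod_{j\in I}(1-K_2s_j)\ge\frac12\exp\Big(-\frac{16K_2\ell}{c_1v}\Big)\ge\frac12(\log t)^{-1/2}$$

under the original law, whatever the starting state.

The probability that no block ends above $\ell$ is thus at most $\exp(-c\sqrt{\log t}/\log\log t)$. This tends to zero along the chosen values of $t$. Hence, almost surely, $C(x_j)>\ell$ for arbitrarily large $j$. ∎

## APPENDIX III: PROOF OF THEOREM 3

### A. Upcrossings

A *regular band* is an interval $[a,b]$, with $a<b$, that is disjoint from $Z$. Let $I_t$ be the indicator that, for some $j<t$, we have $C(x_j)\le a$ and $a<C(x_i)<b$ for all $j<i<t$. An *upcrossing ends at $t$* if $I_t=1$ and $C(x_t)\ge b$.

**Lemma 1:** For each regular band there are $c,K>0$ such that an upcrossing ends at $t$ with probability at most $Ke^{-ct}$. The constants do not depend on the optimizer, the initial solution, or the iteration at which the chain is started.

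*Proof:* Let $L>0$ be a Lipschitz constant of $C$. By the definition of $Z$, there are $r_0>0$ and $0<\gamma\le L$ such that $|\partial C|>\gamma$ on $\{a-Lr_0\le C\le b\}$.

Let $C(x)\in[a,b]$ and $0<r\le r_0$. Choose $x'$ minimizing $C(y)+\gamma|y-x|$ over $y\in\Psi$ with $|y-x|\le r$. Then

$$C(x)-Lr\le C(x')\le C(x)-\gamma|x'-x|,$$

so $|\partial C|(x')>\gamma$. If $|x'-x|<r$, a nearby point would give a smaller value of the minimized function. Thus $|x'-x|=r$. On the set $E_r=\{y\in\Psi:|y-x'|\le\gamma r/(2L)\}$ we therefore have

$$r/2\le|y-x|\le3r/2,\qquad C(y)\le C(x)-\gamma r/2.$$

By convexity, $E_r$ contains a copy of $\Psi$ scaled by a factor $cr$, so $\zeta(E_r)\ge cr^n$. The part of $E_r$ with $y-x\notin D_t$ has measure at most $K\sigma_tr^{n-1}$. By (3), there are constants $M,c_1$ such that, when $x_t=x$,

$$P_t(y_t\in E_r)\ge c_1s_t/r\qquad(Ms_t\le r\le r_0).$$

Put $\theta_t=\beta/T_t$ with $0<\beta\le1/2$, and let $\delta_t=C(x_{t+1})-C(x_t)$. By (13), upward moves contribute at most $\beta$ to $E_te^{\theta_t\delta_t}-1$, from any state.

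For a fixed integer $J$, the radii $r=4^kMs_t$, $0\le k<J$, are at most $r_0$ for large $t$ and give disjoint sets $E_r$. Since $\theta_ts_t\ge\beta$, we obtain, for $C(x_t)\in[a,b]$,

$$E_te^{\theta_t\delta_t}\le1+\beta-\sum_{k<J}\frac{c_1}{4^kM}\big(1-e^{-\beta\gamma4^kM/2}\big).$$

As $\beta\to0$, the sum divided by $\beta$ tends to $Jc_1\gamma/2$. Choose $J$ with $Jc_1\gamma/2>2$, and then choose $\beta$ so small that the sum is at least $2\beta$. For large $t$, we then have $E_te^{\theta_t\delta_t}\le1-\beta$ whenever $C(x_t)\in[a,b]$.

Let $Y_t=I_t\exp(-\theta_t(b-C(x_t))_+)\le1$. Since $\theta_t$ increases, $Y_{t+1}\le I_{t+1}e^{\theta_t(C(x_{t+1})-b)}$. If $I_{t+1}=1$, then either $C(x_t)\le a$, or $I_t=1$ and $a<C(x_t)<b$. Consequently, for large $t$,

$$EY_{t+1}\le(1-\beta)EY_t+2e^{-\beta(b-a)t/T_0}.$$

As $Y$ vanishes at the starting iteration, this gives $EY_t\le Ke^{-ct}$ uniformly. If an upcrossing ends at $t$, then $Y_t=1$, and the lemma follows. ∎

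### B. Proof of (a)

Given $\epsilon>0$, the hypothesis and the closedness of $Z$ provide a regular band $[a,b]\subset(C^*,C^*+\epsilon)$. By Lemma 1 and the Borel–Cantelli lemma, it has almost surely finitely many upcrossings.

For large $t$, a solution with $C(x_t)>a$ moves into $\{C\le a\}$ with conditional probability at least $cs_t$, by (4). Since $\sum s_t=\infty$, this set is almost surely visited infinitely often. Hence $C(x_t)<b$ eventually. Now let $\epsilon\to0$ along a sequence.

### C. Proof of (b)

Fix $0<\lambda'<\lambda''<\lambda(\ell)$, and put

$$N_\eta(x)=a_n\int_{\{y\in\Psi:\,G(y)<C(x)-\eta\}}\frac{dy}{(|y-x|^2+\eta^2)^{(n+1)/2}}.$$

These functions are lower semicontinuous and increase to $N$ as $\eta\downarrow0$. The compact sets $\{x\in\Psi:C(x)\ge\ell-\eta,\ N_\eta(x)\le\lambda''\}$ therefore decrease and have empty intersection. Fix $\eta>0$ for which this set is empty.

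Call iteration $j$ a *drop* if $C(x_{j+1})<C(x_j)-\eta$. For large $j$ we have $T_j\le\eta$. So, whenever $C(x_j)\ge\ell-\eta$, (1) gives

$$P_j(\text{drop})\ge\tau_j\big(N_\eta(x_j)-K\sigma_j\big)\ge\lambda'\tau_j.\tag{22}$$

Since $Z$ is nowhere dense, we can choose finitely many regular bands so that every subinterval of $[C^*,\max C]$ of length $\eta/2$ contains one. By Lemma 1, outside an event of probability at most $Ke^{-c_3m}$, none of them has an upcrossing ending after iteration $m$. Outside that event,

$$C(x_j)<C(x_i)+\eta/2\qquad(m\le i\le j).\tag{23}$$

Under (23), the objective values just before successive drops decrease by more than $\eta/2$. So at most $J_0=1+2(\max C-C^*)/\eta$ drops occur from iteration $m$ on. If also $C(x_j)\ge\ell$ for some $j\ge t\ge m$, then $C(x_i)\ge\ell-\eta$ for all $m\le i<t$.

Let $F$ be this last event, and let $\nu$ count the drops in $[m,t)$. For $u>0$ and large $m$, successive conditioning with (22) gives

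$$E\big[\mathbf 1_Fe^{-u\nu}\big]\le\exp\big(-(1-e^{-u})\lambda'(S_t-S_m)\big).$$

Therefore

$$P\big(C(x_j)\ge\ell\text{ for some }j\ge t\big)\le Ke^{-c_3m}+e^{uJ_0}\exp\big(-(1-e^{-u})\lambda'(S_t-S_m)\big).$$

Take $m=\lceil\lambda'S_t/c_3\rceil$. Since $S_t\to\infty$ and $\tau_t\to0$, we have $m\to\infty$, $m=o(t)$, and $S_m=o(S_t)$. The upper limit in (b) is thus at most $-(1-e^{-u})\lambda'$. Let $u\to\infty$ and $\lambda'\uparrow\lambda(\ell)$.

### D. Proof of (c)

Let $x^\circ$ be a stable local minimizer attaining the minimum in (10). Choose a closed ball about $x^\circ$ whose intersection $B$ with $\Psi$ satisfies $C>C(x^\circ)$ on $B\setminus\{x^\circ\}$.

By stability, $O=\{y\in\Psi:\phi(y)\notin B\}$ has positive distance from $x^\circ$. It contains $\{G<C(x^\circ)\}$, so $\lambda(\ell)<\infty$. Stability also shows that $O\cap\{G=C(x^\circ)\}$ is null.

Put $B_\eta=\{x\in B:C(x)<C(x^\circ)+\eta\}$. For $x_t=x\in B_\eta$,

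$$P_t(x_{t+1}\notin B)\le a_n\tau_t\int_{O\cap\{G\le C(x^\circ)+2\eta\}}\frac{dy}{|y-x|^{n+1}}+e^{-\eta/T_t}.$$

As $\eta\to0$, the sets $B_\eta$ shrink to $x^\circ$. By dominated convergence, the supremum over $x\in B_\eta$ of $a_n$ times the integral tends to $N(x^\circ)$. Moreover, $e^{-\eta/T_t}=o(\tau_t)$ for fixed $\eta$. Given $\lambda'>\lambda(\ell)$, we can therefore fix $\eta$ so that this exit probability is at most $\lambda'\tau_t$ for all large $t$.

Choose a regular band $[a,b]\subset(C(x^\circ),C(x^\circ)+\eta)$. Start the chain at a large iteration $t_1$ from any point of $B\cap\{C\le a\}$. Let $\pi_t$ be the probability that it stays in $B\cap\{C<b\}$ through iteration $t$. At its first exit from this set, the chain either leaves $B$ or completes an upcrossing. By Lemma 1,

$$\pi_{t+1}\ge(1-\lambda'\tau_t)\pi_t-Ke^{-c(t+1)}.$$

Put $\Pi_t=\prod_{j=t_1}^{t-1}(1-\lambda'\tau_j)$. As $\tau_j\to0$, we have $\Pi_t\ge e^{-ct/2}$ when $t_1$ is large. Dividing the recursion by $\Pi_{t+1}$ and summing gives

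$$\pi_t/\Pi_t\ge1-K\sum_{j>t_1}e^{-cj/2}\ge1/2$$

for a sufficiently large fixed $t_1$.

The map $\phi$ sends a neighborhood of $x^\circ$ in $\Psi$ into $B\cap\{C\le a\}$. By (4) and the positivity of the acceptance probability, the original chain lies in this set at iteration $t_1$ with positive probability. Since $C\ge\ell$ on $B$,

$$P\big(C(x_t)\ge\ell\big)\ge c\,\Pi_t=\exp\big(-(\lambda'+o(1))S_t\big).$$

Letting $\lambda'\downarrow\lambda(\ell)$ and using (b) proves (11).

Finally, let $C(x_1)\ge\ell$. With positive probability, the first $t_1-2$ candidates are infeasible, so that the chain stays at $x_1$, and the next move enters $B\cap\{C\le a\}$. The same lower bound thus holds for $P(\min_{j\le t}C(x_j)\ge\ell)$. This probability is at most $P(C(x_t)\ge\ell)$, which completes the proof. ∎
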